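# The Wiener filter is a universal pre-inverse for convolutional inverse problem solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learned solvers for imaging inverse problems apply a linear pre-inverse $B$ to the measurements, followed by a convolutional neural network (CNN). We determine which pre-inverse to use and what this design can achieve, for image priors with exponentially decaying dependence and a white Gaussian component.

For every forward operator and noise level, any nonlinear function of any $P$ linear features of the data is matched, up to risk $\varepsilon$, by a function of $\tilde O(P^3/\varepsilon^2)$ pixels of the Wiener reconstruction. The bound does not depend on the operator, the noise level or the image size. If the Wiener point spread function has small distant sidelobes, an ordinary square patch suffices.

For such operators that are also shift-invariant, we compute the limiting optimal risk over all pre-inverses: it is the Bayes risk of an explicit denoising problem. Finally, incoherent aliasing makes every pre-inverse strictly suboptimal, for every non-Gaussian prior in our class. Without it, the design is Bayes optimal at all but countably many noise levels, provided the operator is bounded and misses no frequency band.

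## 1. Introduction

An image $x\in\mathbb R^N$ on the periodic grid $\mathbb Z_L^2$, with $N=L^2$, is observed through
$$y=Ax+\sigma e,\qquad A\in\mathbb R^{M\times N},\quad \sigma\ge0,\quad e\sim\mathcal N(0,\mathrm I_M).$$
A post-processing solver returns $\phi(By)$, where $B$ is linear and $\phi$ is a CNN. Nguyen et al. (2026) model the trained network by the best local and translation equivariant function of $By$, the LE-MMSE estimator, and find close agreement with experiments.

Their analysis takes $B$ as given. They observe that the pseudo-inverse helps in inpainting and hurts in deconvolution, suggest a regularized inverse for the latter, and leave a principled choice to future work.

The difficulty is that the risk depends on the whole law of the patches of $By$. The Wiener filter is the best linear *estimator*, but it need not be the best *input* to a nonlinear one. A learned $B$ could exploit non-Gaussian structure that covariances do not record.

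**Risk of post-processing.** Write $\operatorname{mmse}(X\mid Y)=\mathbb E(X-\mathbb E[X\mid Y])^2$. Let $d$ be the $\ell^\infty$ distance on the grid, and $\omega_R(n)$ the square patch of radius $R$ around pixel $n$.

**Definition 1.1 (Local risks).** The LE-MMSE risk and the $P$-feature risk are
$$\mathcal R(B,R)=\inf_f\frac1N\sum_n\mathbb E\big(x_n-f((By)_{\omega_R(n)})\big)^2,\qquad \mathcal E_P(n)=\inf_{Q\in\mathbb R^{P\times M}}\operatorname{mmse}(x_n\mid Qy).$$

If $By$ has $c$ channels, then $\mathcal R(B,R)\ge N^{-1}\sum_n\mathcal E_P(n)$ with $P=c(2R+1)^2$. Thus $\mathcal E_P$ bounds from below the test risk of every such solver, whatever its pre-inverse, depth, width or training set.

**Related works.** Direct inversion followed by a CNN was proposed by Jin et al. (2017) for the class of operators whose normal operator $A^\top A$ is a convolution. Wiener-type front ends are well established in deconvolution (Neelamani et al., 2004; Dong et al., 2020). Analytic models of local networks treat denoising (Kamb & Ganguli, 2025; Hunt et al., 2026) or a fixed $B$ (Nguyen et al., 2026). In communications, the linear MMSE receiver is known not to be the best linear front end of its size for a nonlinear decision (Gesbert, 2003).

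For random matrix ensembles, the output of that receiver is asymptotically a Gaussian channel (Zhang et al., 2001), a property also used in message passing (Ma & Ping, 2017). The closest lower bounds concern first-order methods with i.i.d. random designs (Celentano et al., 2020; Montanari & Wu, 2022). In MRI, noise-like aliasing is a design principle (Lustig et al., 2007), and its spectrum was computed by Millard et al. (2020). We know of no earlier result that optimizes over all pre-inverses for an arbitrary deterministic operator.

Our proofs use orthogonal matching pursuit (Pati et al., 1993) and Stein's method for mixing fields (Bolthausen, 1982). Separating a few influential coordinates from a nearly Gaussian remainder is an idea from regularity lemmas for halfspaces (Gopalan et al., 2010).

**Contributions.**

1. The Wiener pre-inverse matches every other one, for every operator, after a polynomial enlargement of the receptive field (Theorems 2.2 and 2.3).
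2. The optimal risk depends on the operator only through the large entries of the Wiener point spread function (Theorem 2.5).
3. We give the exact limiting optimal risk for shift-invariant operators with vanishing distant sidelobes (Theorem 3.2).
4. We give a criterion for Bayes optimality of post-processing (Theorem 3.3). In particular, a convolutional normal operator is not sufficient.

All proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and its largest column norm is $\|\cdot\|_c$.

## 2. Arbitrary forward operators

### 2.1. Image model and Wiener pre-inverse

**Assumption 2.1 (Short-range prior).** The image is $x=s+\gamma z$, where $\gamma>0$, $z\sim\mathcal N(0,\mathrm I_N)$, and $s,z,e$ are independent. The field $s$ is centered, with $|s_i|\le1$. For all sets of pixels $I,J$,
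$$\big\|\operatorname{Law}(s_I,s_J)-\operatorname{Law}(s_I)\otimes\operatorname{Law}(s_J)\big\|_{\rm TV}\le c_0|I|\,\mathrm e^{-d(I,J)/\ell}.$$

The grain $\gamma$ may be arbitrarily small, and stationarity is not required. The assumption covers bounded convolutional sparse models, dead leaves models with bounded leaves, and bounded finite-range Gibbs fields under Dobrushin's condition.

Throughout, $\Lambda$ denotes constants that **depend only on $(c_0,\ell,\gamma)$**, and $\psi(t)=t\log(3+1/t)$.

Let $\Sigma=\operatorname{Cov}(x)$. The Wiener pre-inverse, reconstruction and point spread matrix are
$$B_\star=\Sigma A^\top(A\Sigma A^\top+\sigma^2\mathrm I)^+,\qquad u=B_\star y,\qquad W=B_\star A.$$
They depend on the prior only through its covariance.

### 2.2. Universality

**Theorem 2.2 (Few Wiener pixels suffice).** For every $A$, $\sigma\ge0$, pixel $n$ and integers $P,k\ge1$, there is a set $F$ of at most $k$ pixels such that
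$$\operatorname{mmse}(x_n\mid u_F)\le\mathcal E_P(n)+\Lambda\,\psi\big(P^{3/2}k^{-1/2}\big).$$

Hence $k=O(P^3\varepsilon^{-2}\log^2(1/\varepsilon))$ pixels give excess risk $\varepsilon$. Nothing is assumed about the rank, conditioning, structure or randomness of $A$.

The set $F$ may contain distant pixels if the operator folds distant parts of the image onto each other. This is measured by the *sidelobe level*
$$\delta(r)=\max_{d(i,j)>r}|W_{ij}|.$$

**Theorem 2.3 (Square patches suffice).** In the same setting, let $r\ge0$ be an integer and set $R_\star=3k(r+\lceil8\ell\log 2k\rceil)$. Then
$$\operatorname{mmse}(x_n\mid u_{\omega_{R_\star}(n)})\le\mathcal E_P(n)+\Lambda\,\psi\big(P^{3/2}k^{-1/2}+k^3\delta(r)\big).$$

Only the height of the sidelobes matters. Their total energy may be of order one, as it is in compressed sensing.

**Corollary 2.4 (Optimal pre-inverse for the LE-MMSE).** Suppose that the prior is translation invariant and $A^\top A$ is circulant. For every pre-inverse $B$ with $c$ channels and every $R$, with $P=c(2R+1)^2$,
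$$\mathcal R(B_\star,R_\star)\le\mathcal R(B,R)+\Lambda\,\psi\big(P^{3/2}k^{-1/2}+k^3\delta(r)\big).$$

Indeed, $(x,u)$ is then stationary, so one function of the patch is optimal at every pixel. It remains to average Theorem 2.3 over $n$.

### 2.3. Comparison of operators

**Theorem 2.5 (Entrywise continuity).** For two forward models with the same prior and point spread matrices $W,W'$, the $P$-feature risks satisfy
$$|\mathcal E_P(n)-\mathcal E'_P(n)|\le\Lambda\,\psi\big(P^{3/2}\|W-W'\|_{\max}^{1/2}\big).$$

The two operators may have different ranks, and $W-W'$ may have operator norm of order one.

## 3. Shift-invariant forward operators

### 3.1. The homogenized problem

We now let $L\to\infty$ with $\sigma$ fixed, and identify the grid with a centered box of $\mathbb Z^2$. A circulant matrix is identified with its kernel, extended by zero.

**Assumption 3.1.** The priors are translation invariant and satisfy Assumption 2.1 with fixed constants. They converge in finite-dimensional distributions to a field $x=s+\gamma z$ on $\mathbb Z^2$, with spectral density $S$. The matrices $A_L^\top A_L$ are circulant, and the kernels $W_L$ converge uniformly to a kernel $\bar W$.

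Up to extraction of a subsequence, the last condition says that $\lim_r\limsup_L\delta_L(r)=0$. The Fourier symbol $w_L$ of $W_L$ takes values in $[0,1]$. Hence $\bar W\in\ell^2$, and its symbol $\bar w$ also takes values in $[0,1]$.

Define the *homogenized observation* and its risk by
$$\bar u=\bar W*x+v,\qquad \mathcal E_\infty=\operatorname{mmse}(x_0\mid\bar u),$$
where $v$ is an independent stationary Gaussian field with spectral density $S_v=S\bar w(1-\bar w)$. This is Gaussian denoising with noise spectrum $S(1-\bar w)/\bar w$. Frequencies with $\bar w=0$ are unobserved.

**Theorem 3.2 (Exact optimal risk).** Under Assumption 3.1,
$$\liminf_{L\to\infty}\min_n\mathcal E_P(n)\ge\mathcal E_\infty\ \text{ for every }P,\qquad \lim_{R\to\infty}\limsup_{L\to\infty}\mathcal R(B_\star,R)=\mathcal E_\infty.$$

### 3.2. When is post-processing Bayes optimal?

The *incoherent aliasing energy* is
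$$\alpha_L=\|W_L-\bar W\|_{\ell^2}^2.$$
It is the energy of the point spread function that is carried by entries tending to zero.

**Theorem 3.3 (Aliasing criterion).** Suppose that Assumption 3.1 holds.

1. If $\liminf\alpha_L>0$ and the limiting prior is not Gaussian, then
$$\limsup_{L\to\infty}\operatorname{mmse}(x_0\mid y)<\mathcal E_\infty.$$
2. Suppose that $\sup_L\|A_L\|<\infty$, and that $\alpha_L\to0$ and $\bar w>0$ almost everywhere for one value of $\sigma>0$. Then the same holds for every $\sigma>0$. For all but countably many of these values,
$$\lim_{L\to\infty}\operatorname{mmse}(x_0\mid y)=\mathcal E_\infty.$$

In the first case, the gap persists for every bounded receptive field, every bounded number of channels and every pre-inverse. Seen through a few linear features, aliasing is indistinguishable from independent Gaussian noise. It is nevertheless a function of distant pixels, and the proof constructs a polynomial statistic of the whole image that predicts part of it.

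## 4. Worked examples

### 4.1. Accelerated MRI

Take a translation invariant prior with spectrum $S$, and $\sigma>0$. Measure each pair of frequencies $\{\xi,-\xi\}$ independently with probability $p(\xi)$. The symbol of $\mathbb EW$ is
$$\frac{pS}{S+\sigma^2}=\frac S{S+\tau},\qquad \tau=\frac{\sigma^2+(1-p)S}{p}.$$
So $\mathbb EW$ is the point spread matrix of denoising with noise spectrum $\tau$, which is the aliasing spectrum of Millard et al. (2020).

Each entry of $W-\mathbb EW$ is a sum of at most $N$ independent centered terms, each of range at most $2/N$. By Hoeffding's inequality, $\|W-\mathbb EW\|_{\max}\le(6\log N/N)^{1/2}$ with probability at least $1-1/N$. On this event, Theorem 2.5 gives
$$\mathcal E_P(n)\ge\operatorname{mmse}\big(x_n\mid x+\text{Gaussian noise of spectrum }\tau\big)-\Lambda\psi\big(P^{3/2}(\log N/N)^{1/4}\big).$$
The last term vanishes for $P=o((N/\log N)^{1/6})$, even when the pre-inverse is optimized for the realized mask.

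If $p$ is continuous and the priors converge, then Assumption 3.1 holds almost surely, and $\alpha_L\to\int p(1-p)S^2/(S+\sigma^2)^2$. Post-processing is therefore strictly suboptimal for every non-Gaussian prior in our class, as soon as $0<p<1$ somewhere.

### 4.2. Deconvolution

For a fixed nonzero blur kernel of finite support, Theorem 3.3(2) applies.

For a rapidly oscillating transfer function, the choice of pre-inverse matters at every fixed receptive field. Let $x$ be standard Gaussian and $\sigma=1$. Let the transfer function $a$ equal $1$ or $3$ with equal probability, independently on each pair of frequencies.

For a pre-inverse with symbol $b(a)$, the matrices $\operatorname{Cov}(By)$ and $\operatorname{Cov}(By,x)$ converge entrywise to $\mathbb E[b^2(a^2+1)]\,\mathrm I$ and $\mathbb E[ab]\,\mathrm I$. For every $R$, the risk therefore tends to $1-\mathbb E[ab]^2/\mathbb E[b^2(a^2+1)]$:

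| Pre-inverse | $A^\top$ | $A^+$ | $\mathrm I$ | $B_\star$ |
|---|---|---|---|---|
| Limiting risk | $21/46$ | $5/14$ | $1/3$ | $3/10$ |

None of the first three choices is universal.

### 4.3. A long-range prior

The mixing condition cannot simply be dropped. Let $A=\mathrm I$ and $\sigma=1$. Take independent uniform signs $s_i$ for $i\ne0$, and let $s_0$ be the centered indicator of $|\sum_{i\neq0}s_i|>\sqrt N$.

Then $\Sigma$ is diagonal, and any fixed number of pixels $u_i$ with $i\ne0$ is asymptotically independent of $(x_0,y_0)$. The single feature $N^{-1/2}\sum_{i\ne0}y_i$ remains informative about $x_0$.

## 5. Discussions and conclusion

### 5.1. Perspective and future works

Our constants deteriorate as $\gamma\to0$, and we do not claim that the exponent of $P$ is optimal. The bounds are not numerical predictions at practical image sizes, and they do not cover receptive fields comparable to the image.

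Without shift invariance, the optimal local function may depend on the position of the pixel. Theorem 3.3(2) leaves open the exceptional noise levels and operators that miss a whole band. Finite training sets are not analyzed.

### 5.2. Conclusion

For short-range priors, the choice of pre-inverse reduces to covariance estimation: a polynomially larger receptive field after the Wiener filter recovers whatever another pre-inverse could gain. Under incoherent aliasing, a loss remains that no linear pre-inverse removes. Reducing it requires the output to depend on unboundedly many linear features, as it can in unrolled networks.

## References

- Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Math. Centre Tracts 112.
- Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10.
- Celentano, M., Montanari, A., Wu, Y. (2020). The estimation error of general first order methods. *COLT*.
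- Dong, J., Roth, S., Schiele, B. (2020). Deep Wiener deconvolution. *NeurIPS*.
- Gesbert, D. (2003). Robust linear MIMO receivers: a minimum error-rate approach. *IEEE Trans. Signal Process.* 51.
- Giraitis, L., Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*.
- Gopalan, P., O'Donnell, R., Wu, Y., Zuckerman, D. (2010). Fooling functions of halfspaces under product distributions. *CCC*.
- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Hunt, H., Kamb, M., Ganguli, S. (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Jin, K. H., McCann, M. T., Froustey, E., Unser, M. (2017). Deep convolutional neural network for inverse problems in imaging. *IEEE Trans. Image Process.* 26.
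- Kamb, M., Ganguli, S. (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- Lustig, M., Donoho, D., Pauly, J. M. (2007). Sparse MRI. *Magn. Reson. Med.* 58.
- Ma, J., Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.
- Millard, C., Hess, A. T., Mailhé, B., Tanner, J. (2020). Approximate message passing with a colored aliasing model for variable density Fourier sampled images. arXiv:2003.02701.
- Montanari, A., Wu, Y. (2022). Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
- Neelamani, R., Choi, H., Baraniuk, R. (2004). ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems. *IEEE Trans. Signal Process.* 52.
- Nguyen, M.-H., Do, Q.-B., Pauwels, E., Weiss, P. (2026). An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334.
- Pati, Y. C., Rezaiifar, R., Krishnaprasad, P. S. (1993). Orthogonal matching pursuit. *Asilomar Conference*.
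- Polyanskiy, Y., Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62.
- Powers, R. T., Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- Zhang, J., Chong, E. K. P., Tse, D. (2001). Output MAI distributions of linear MMSE multiuser receivers in DS-CDMA systems. *IEEE Trans. Inf. Theory* 47.

## A. Mathematical formalism

### A.1. Preliminaries

The function $\psi$ is increasing, and $\psi(ct)\le c\psi(t)$ for $c\ge1$. Since $x-u$ is uncorrelated with $y$,
$$K:=\operatorname{Cov}(u)=\operatorname{Cov}(u,x)=W\Sigma,\qquad 0\preceq K\preceq\Sigma.$$

**Lemma A.1 (Decay).** We have $\gamma^2\mathrm I\preceq\Sigma\preceq\Lambda\mathrm I$ and $|\Sigma_{ij}|\le\Lambda\mathrm e^{-d(i,j)/\ell}$. For every set $I$,
$$|(\Sigma_{II}^{-1})_{ij}|\le\Lambda\mathrm e^{-d(i,j)/\Lambda}.$$
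The joint cumulants of $s$ of each fixed order decay exponentially in the diameter of the set of pixels involved, uniformly in $L$.

*Proof.* The bounds on $\Sigma$ follow from Assumption 2.1 and the Schur test.

For the inverse we use the Combes–Thomas argument. Fix $j$ and let $D=\operatorname{diag}(\mathrm e^{\theta d(i,j)})_{i\in I}$. For small $\theta=\theta(c_0,\ell,\gamma)$, the Schur test gives $\|D\Sigma_{II}D^{-1}-\Sigma_{II}\|\le\gamma^2/2$. Hence $\|D\Sigma_{II}^{-1}D^{-1}\|\le2/\gamma^2$, which bounds the $(i,j)$ entry.

Finally, $m$ points of diameter $\rho$ split into two groups at distance at least $\rho/m$. Their cumulant is a polynomial in moments, and it vanishes if the groups are made independent. Making them independent changes each moment by at most $2c_0m\,\mathrm e^{-\rho/(m\ell)}$. ∎

In particular, $\|W\|\le\Lambda$. Right multiplication by $\Sigma_{II}^{-1}$, or by a submatrix of $\Sigma$, increases $\|\cdot\|_c$ by a factor of at most $\Lambda$.

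### A.2. An invariance principle

Write $\Gamma_i$ for the $i$-th column of $\Gamma$, and $\Sigma_s=\operatorname{Cov}(s)$.

**Lemma A.2 (Smooth comparison).** Let $Y=\Gamma s+\zeta$ and $Y'=\Gamma's+\zeta'$, where $\zeta,\zeta'$ are centered Gaussian vectors independent of $s$. If the first three derivatives of a smooth function $h$ have norm at most $1$ as multilinear forms, then
$$|\mathbb Eh(Y)-\mathbb Eh(Y')|\le\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|_*+\Lambda\|\Gamma-\Gamma'\|_c\big(\|\Gamma\|_F^2+\|\Gamma'\|_F^2\big).$$

*Proof.* **Integration by parts.** Fix a pixel $i$ and a function $\varphi$ with $\|\nabla^2\varphi\|\le1$. Put
$$T_r=\sum_{j:\,d(i,j)\ge r}\Gamma_js_j,\qquad b_r=\sum_{j:\,d(i,j)\le r}|\Gamma_j|.$$
We claim that
$$\Big|\mathbb E[s_i\varphi(\Gamma s)]-\sum_j\mathbb E[s_is_j]\,\Gamma_j\cdot\mathbb E\nabla\varphi(\Gamma s)\Big|\le\Lambda\sum_{q\ge0}(1+q)\mathrm e^{-q/(2\ell)}b_q^2.\tag{1}$$

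Telescope $\varphi(T_0)-\varphi(0)$, and write
$$\varphi(T_r)-\varphi(T_{r+1})=\sum_{j:\,d(i,j)=r}s_j\,\Gamma_j\cdot\nabla\varphi(T_{2r+1})+\rho_r.$$
The remainder satisfies $|\rho_r|\le b_{2r}^2$ and depends only on pixels at distance at least $r$ from $i$. Hence $|\mathbb E[s_i\rho_r]|\le\Lambda\mathrm e^{-r/\ell}b_{2r}^2$.

Let $d(i,j)=r$ and $q>2r$. The vector $\nabla\varphi(T_q)-\nabla\varphi(T_{q+1})$ has norm at most $b_q$, and depends only on pixels at distance at least $q/2$ from $\{i,j\}$. Telescoping again,
$$|\operatorname{Cov}(s_is_j,\nabla\varphi(T_{2r+1}))|\le\Lambda\sum_{q>2r}\mathrm e^{-q/(2\ell)}b_q.$$
We also have
$$|\mathbb E[s_is_j]|\;|\mathbb E\nabla\varphi(T_{2r+1})-\mathbb E\nabla\varphi(T_0)|\le\Lambda\mathrm e^{-r/\ell}b_{2r}.$$
Multiplying these two bounds by $|\Gamma_j|$ and summing over $j$ proves (1).

By Cauchy–Schwarz, the sum of $b_q^2$ over $i$ is at most $(2q+1)^4\|\Gamma\|_F^2$. So the right-hand sides of (1) sum over $i$ to at most $\Lambda\|\Gamma\|_F^2$.

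**Interpolation.** Let $\Gamma^t$ interpolate linearly between $\Gamma$ and $\Gamma'$, and $M^t$ between the two covariances. By matrix convexity, $\Theta^t=M^t-\Gamma^t\Sigma_s(\Gamma^t)^\top$ is positive semidefinite. Let $Y^t=\Gamma^ts+\zeta^t$ with $\zeta^t\sim\mathcal N(0,\Theta^t)$. Then
$$\frac{d}{dt}\mathbb Eh(Y^t)=\tfrac12\operatorname{tr}\big(\dot M\,\mathbb E\nabla^2h(Y^t)\big)+\sum_i\Big(\mathbb E[s_i\varphi_i(\Gamma^ts)]-\sum_j\mathbb E[s_is_j]\,\Gamma^t_j\cdot\mathbb E\nabla\varphi_i(\Gamma^ts)\Big),$$
where $\varphi_i(a)=\dot\Gamma_i\cdot\mathbb E\nabla h(a+\zeta^t)$. Since $\|\nabla^2\varphi_i\|\le\|\Gamma-\Gamma'\|_c$, the lemma follows from (1). ∎

### A.3. Continuity of the MMSE

A *linear statistic with weights $\Gamma$* is a vector $V=\Gamma x+\zeta$, where $\zeta$ is centered Gaussian and independent of $x$. Since $\operatorname{Cov}(V,x)=\Gamma\Sigma$, any two linear statistics satisfy
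$$\|\Gamma-\Gamma'\|_c\le\Lambda\|\operatorname{Cov}(V,x)-\operatorname{Cov}(V',x)\|_c.\tag{2}$$

**Proposition A.3.** Let $V,V'$ be linear statistics of the same dimension, at most $P$. Suppose that $\|\operatorname{Cov}V-\mathrm I\|$, $\|\operatorname{Cov}V'-\mathrm I\|$ and $\|\Gamma-\Gamma'\|_c$ are at most $\eta$. Then
$$|\operatorname{mmse}(x_n\mid V)-\operatorname{mmse}(x_n\mid V')|\le\Lambda\psi(P\eta).$$

*Proof.* The claim is trivial if $\eta>1/2$. Otherwise, whitening changes the weights by at most $\Lambda\eta$ in $\|\cdot\|_c$, so we may assume that both covariances equal $\mathrm I$. Then $\|\Gamma\|\le1/\gamma$ and $\|\Gamma\|_F^2\le P/\gamma^2$, and likewise for $\Gamma'$.

Clipping an estimator to $[-T,T]$, with $T\ge1$, increases its risk by at most
$$4\,\mathbb E[x_n^2\mathbf 1_{|x_n|>T}]\le\Lambda\mathrm e^{-T^2/\Lambda}.\tag{3}$$
So consider a measurable $f$ with $|f|\le T$.

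Let $\kappa=\gamma^2/\|\Sigma\|$. Since $\Sigma_s\preceq(1-\kappa)\Sigma$, the Gaussian vector $V-\Gamma s$ has covariance $\Theta\succeq\kappa\mathrm I$. Let $U=\Gamma s+\mathcal N(0,\Theta-\kappa\mathrm I)$, and define $U'$ in the same way.

Let $f_1,f_2$ be the convolutions of $f,f^2$ with $\mathcal N(0,\kappa\mathrm I)$. Their derivatives up to order four have multilinear norm at most $\Lambda T^2$, in any dimension. Gaussian integration by parts in $z_n$ gives
$$\mathbb E(x_n-f(V))^2=\mathbb Ex_n^2+\mathbb Ef_2(U)-2\mathbb E[s_nf_1(U)]-2\gamma^2\Gamma_n\cdot\mathbb E\nabla f_1(U).$$

Replacing $\Gamma_n$ by $\Gamma_n'$ in the last term costs at most $\Lambda T^2\eta$. Now apply Lemma A.2 to $(s_n,U)$ and $(s_n,U')$, using a smooth cutoff in the first variable outside $[-1,1]$. Their covariances differ only in the off-diagonal block, by a vector of norm at most $\Lambda\eta$.

The risks of $f$ under $V$ and $V'$ therefore differ by at most $\Lambda T^2P\eta$. Conclude with (3) and $T^2=\Lambda\log(3+1/(P\eta))$. ∎

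## B. Proofs for arbitrary forward operators

We prove Theorems 2.2 and 2.3 in a stronger form, with $u$ replaced by the noisy image
$$\tilde u=u+k^{-1/2}z',$$
where $z'$ is an independent standard Gaussian vector.

### B.1. Proof of Theorem 2.2

Fix $Q$, and let $V$ be the whitened nondegenerate part of $Qy$. For a set $F$, project each coordinate of $V$ orthogonally in $L^2$ onto the linear span of $\tilde u_F$. Call the projection $V^F$, and the residual $V^\perp=V-V^F$.

Put $\eta^2=P(\|\Sigma\|+1)/k$. Start from $F=\emptyset$, and add a pixel $i\notin F$ whenever $|\operatorname{Cov}(V^\perp,\tilde u_i)|>\eta$. Each addition decreases $\mathbb E|V^\perp|^2$ by more than $\eta^2/\operatorname{Var}(\tilde u_i)\ge P/k$. The initial value is at most $P$, so the procedure stops with $|F|\le k$.

The final residual is linear in $(y,z'_F)$. Hence $\operatorname{Cov}(V^\perp,x_i)=\operatorname{Cov}(V^\perp,u_i)$ for every $i$. There are two cases.

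- If $i\notin F$, this vector equals $\operatorname{Cov}(V^\perp,\tilde u_i)$, so its norm is at most $\eta$.
- If $i\in F$, it equals $-k^{-1/2}\operatorname{Cov}(V^\perp,z_i')$. Its norm is at most $k^{-1/2}\le\eta$, because $\operatorname{Cov}V^\perp\preceq\mathrm I$.

Let $V'=V^F+\zeta$, where $\zeta$ is an independent Gaussian vector with the covariance of $V^\perp$. Then $\operatorname{Cov}V'=\mathrm I$ and $\|\operatorname{Cov}(V-V',x)\|_c\le\eta$. Since $V'$ can be simulated from $\tilde u_F$, inequality (2) and Proposition A.3 give
$$\operatorname{mmse}(x_n\mid\tilde u_F)\le\operatorname{mmse}(x_n\mid V')\le\operatorname{mmse}(x_n\mid Qy)+\Lambda\psi(P\eta).$$
There are finitely many sets $F$, so we may take the infimum over $Q$. ∎

### B.2. Proof of Theorem 2.3

Take $F$ from B.1. Put $b=r+\lceil8\ell\log2k\rceil$ and $\delta=\delta(r)$, so that $\mathrm e^{-b/(2\ell)}\le k^{-4}$.

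**Splitting $F$.** For some $\rho\in\{0,3b,\dots,3kb\}$, the annulus $\rho<d(n,\cdot)\le\rho+3b$ does not meet $F$. Let $F_1$ and $F_2$ be the parts of $F$ inside and outside it. Then $F_1\subset\omega_{R_\star}(n)$. Put
$$I=\{d(n,\cdot)\le\rho+b\},\qquad J=\{d(n,\cdot)>\rho+2b\}.$$

Let $U_1,U_2$ be the separately whitened versions of $\tilde u_{F_1},\tilde u_{F_2}$. The whitening matrices have norm at most $\sqrt k$. So the weight columns of $U_1$ outside $I$, and those of $U_2$ outside $J$, have norm at most $k\delta$.

Since $K=W\Sigma$, we have $|K_{ij}|\le\Lambda(\delta+k^{-4})$ for $i\in F_1$ and $j\in F_2$. Hence
$$\|\operatorname{Cov}(U_1,U_2)\|\le\Lambda k^2(\delta+k^{-4}).$$

**Localizing the weights.** Let $\Gamma$ be the weights of $U_1$. The linear regression of $U_1$ on $x_I$ has weights $\Gamma_I+\Gamma_{I^c}\Sigma_{I^cI}\Sigma_{II}^{-1}$ on $I$, and zero elsewhere. They differ from $\Gamma$ by at most $\Lambda k\delta$ in $\|\cdot\|_c$.

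Add independent Gaussian noise to this regression to restore the identity covariance, and call the result $U_1'$. Define $U_2'$ from $U_2$ and $x_J$ in the same way. Then $\|\operatorname{Cov}(U_1',U_2')\|\le\gamma^{-2}\|\Sigma_{IJ}\|\le\Lambda k^{-4}$.

By Proposition A.3, replacing $(U_1,U_2)$ by $(U_1',U_2')$ changes the MMSE of $x_n$ by at most $\Lambda\psi(k^3\delta+1/k)$. The same bound holds for replacing $U_1'$ by $U_1$.

**Discarding the distant part.** The law of $(s_I,s_J)$ is within $c_0|I|\mathrm e^{-b/\ell}\le\Lambda/k$ of the product law. Under the product law, $U_2'$ is independent of $(x_n,U_1')$.

An estimator bounded by $T$ has conditional risk at most $\Lambda T^2$ given $s$. With (3), this yields
$$\operatorname{mmse}(x_n\mid U_1')\le\operatorname{mmse}(x_n\mid U_1',U_2')+\Lambda\psi(1/k).$$
Altogether,
$$\operatorname{mmse}(x_n\mid\tilde u_{F_1})\le\operatorname{mmse}(x_n\mid\tilde u_F)+\Lambda\psi(k^3\delta+1/k),$$
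and B.1 completes the proof. ∎

### B.3. Proof of Theorem 2.5

After whitening and padding, $\mathcal E_P(n)$ is the infimum of $\operatorname{mmse}(x_n\mid V)$ over all $V=Qy+\zeta\in\mathbb R^P$ with identity covariance, where $\zeta$ is an independent Gaussian vector. The possible values of $C=\operatorname{Cov}(V,x)$ form the compact convex set
$$\mathcal C(K)=\{OK^{1/2}:O\in\mathbb R^{P\times N},\ \|O\|\le1\}.$$
Indeed, $C=\operatorname{Cov}(V,u)$ implies $C^\top C\preceq K$. Conversely, $O(K^{1/2})^+u$ can be completed to identity covariance with independent noise.

The support function of $\mathcal C(K)$ is $H\mapsto\operatorname{tr}(HKH^\top)^{1/2}$, and the dual norm of $\|\cdot\|_c$ is $\sum_i|H_i|$. On the dual unit ball,
$$\|H(K-K')H^\top\|_*\le\|K-K'\|_{\max}\le\Lambda\|W-W'\|_{\max}.$$

For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ (Powers & Størmer, 1970). So the two support functions differ by at most $(\Lambda P\|W-W'\|_{\max})^{1/2}$ on this ball. The same number bounds the Hausdorff distance between $\mathcal C(K)$ and $\mathcal C(K')$ in $\|\cdot\|_c$. Apply (2) and Proposition A.3. ∎

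## C. Proofs for shift-invariant forward operators

We view symbols as step functions on the frequency torus, equipped with its uniform probability measure. For bounded symbols, entrywise convergence of the kernels is weak-$*$ convergence of the symbols. By Parseval's identity, $\ell^2$ convergence of the kernels is $L^2$ convergence of the symbols.

By Lemma A.1, the cumulants of $s$ converge in $\ell^1$, and the spectra $S_L$ converge uniformly to $S$. The statistic $u$ is sufficient for $x$, because it determines the projection of $y$ onto the range of $A$. Since $(x,u)$ is stationary, the Bayes risk is the same at every pixel.

We use the upper semicontinuity of the MMSE under joint convergence in law, when the squared target is uniformly integrable. It follows by testing bounded continuous functions of finitely many observations.

### C.1. The local limit

For $m\ge3$ and filters $H_1,\dots,H_m$, multilinearity gives
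$$\operatorname{cum}\big((H_1*x)_{t_1},\dots,(H_m*x)_{t_m}\big)=\sum_{j_1=0,\ j_2,\dots,j_m}\operatorname{cum}(s_{j_1},\dots,s_{j_m})\sum_i\prod_aH_a(t_a-i-j_a).\tag{4}$$
Independent Gaussian noise does not contribute to these cumulants.

The right-hand side is at most a constant times $\prod_a\|H_a\|_{\ell^2}$. Consequently, all moments of the pixels of $u$ are bounded uniformly in $L$. On $\mathbb Z^2$, the series $H*x$ converges in every $L^p$, $p<\infty$, for $H\in\ell^2$.

**Lemma C.1.** The field $(x,u)$ converges to $(x,\bar u)$ in finite-dimensional distributions, with all moments.

*Proof.* Write a finite family of pixels of $(x,u)$ as $Y_L=\Gamma_Ls+\zeta_L$, and its counterpart as $\bar Y=\bar\Gamma s+\bar\zeta$. The weights have bounded Frobenius norm and converge in $\|\cdot\|_c$. The covariances converge, since $\operatorname{Cov}(\bar u)$ and $\operatorname{Cov}(\bar u,x)$ both have symbol $S\bar w$.

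On the finite grid, let $Y_L^\rho=\sum_{i\in\omega_\rho(0)}\bar\Gamma_is_i+\bar\zeta$. As $L\to\infty$ and then $\rho\to\infty$, this vector tends to $\bar Y$ in law and in covariance. By Lemma A.2, $\mathbb Eh(Y_L)-\mathbb Eh(Y_L^\rho)$ tends to zero in the same limit, for every smooth compactly supported $h$. The moments converge by uniform integrability. ∎

### C.2. Proof of Theorem 3.2

Lemma C.1 gives $\limsup_L\mathcal R(B_\star,R)\le\operatorname{mmse}(x_0\mid\bar u_{\omega_R(0)})$. The right-hand side decreases to $\mathcal E_\infty$ by martingale convergence.

For the lower bound, fix $P$ and $\varepsilon>0$. Choose $k$, and then $r$, so that B.2 and stationarity give
$$\operatorname{mmse}(x_0\mid\tilde u_{\omega_{R_\star}(0)})\le\min_n\mathcal E_P(n)+\varepsilon$$
for all large $L$.

The risk of an estimator $f$ of this noisy patch, with $|f|\le T$, is $\mathbb E[x_0^2-2x_0f_1(u)+f_2(u)]$. Here $f_1,f_2$ are the averages of $f,f^2$ over $z'$, so they are bounded and Lipschitz uniformly in $f$. By Lemma C.1, these risks converge uniformly in $f$, and each limit is at least $\mathcal E_\infty$. Use (3), and let $T\to\infty$ and $\varepsilon\to0$. ∎

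### C.3. Proof of Theorem 3.3(1)

Pass to a subsequence along which the Bayes risk tends to its limit superior and $w_L^2$ converges weak-$*$, say to $\bar w^2+\nu$. Since $0\le w_L\le1$,
$$0\le\nu\le\bar w(1-\bar w),\qquad \int\nu=\lim\alpha_L>0.$$
The set $\mathcal A=\{\nu>0\}$ is symmetric and has positive measure. On it, $0<\bar w<1$.

Let $h_L$ be $W_L$ minus the Fejér mean of $\bar W$ of order $\lfloor L/3\rfloor$. Then the symbol of $h_L$ lies in $[-1,1]$, and $\|h_L\|_{\ell^\infty}\to0$. Moreover, $h_L*W_L$ converges weakly in $\ell^2$ to the kernel $\check\nu$ with symbol $\nu$.

**Step 1: a nonzero cumulant.** In the limit, $s_0$ is bounded and nonconstant. It has a nonzero cumulant of some even order $q+1\ge4$. Otherwise, the difference of two independent copies would be a bounded nondegenerate Gaussian variable.

Let $\Phi(\xi_1,\dots,\xi_q)$ be the Fourier transform of $\operatorname{cum}(s_0,s_{j_1},\dots,s_{j_q})$. It is real-analytic by Lemma A.1 and not identically zero, so it is nonzero almost everywhere.

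As $(t_1,\dots,t_q)$ varies, the numbers $\operatorname{cum}((\check\nu*x)_0,\bar u_{t_1},\dots,\bar u_{t_q})$ are the Fourier coefficients of
$$\nu(\xi_1+\dots+\xi_q)\,\Phi(\xi_1,\dots,\xi_q)\prod_a\bar w(\xi_a).$$
The set on which all the $\xi_a$ and their sum belong to $\mathcal A$ has measure $\|\mathbf 1_{\mathcal A}^{*(q+1)/2}\|_{L^2}^2>0$. So one of these coefficients is nonzero. Fix the corresponding $t_1,\dots,t_q$, and put
$$c(i)=\operatorname{cum}(x_i,\bar u_{t_1},\dots,\bar u_{t_q}),\qquad \beta=\check\nu*c.$$
Then $\beta_0\neq0$.

Define $c_L$ in the same way from $u$. By (4), $c_L$ is bounded in $\ell^1$ and converges uniformly to $c$. Hence $c\in\ell^1$, and $c_L\to c$ in $\ell^2$.

**Step 2: a nonlocal statistic.** The Appell product of $X_1,\dots,X_q$ is the coefficient of $\theta_1\cdots\theta_q$ in the formal series $\mathrm e^{\theta\cdot X}/\mathbb E\mathrm e^{\theta\cdot X}$. Let $\varphi_t$ be the Appell product of $X_a=u_{t+t_a}$, $1\le a\le q$, and set
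$$Z_L=\sum_th_L(t)\varphi_t.$$
This is a centered function of $y$. It is bounded in $L^2$, because $\varphi$ is stationary and the symbol of $h_L$ is bounded.

Let $Y_1,\dots,Y_m$ be fixed pixels of $x$ or $u$. The diagram formula (Giraitis & Surgailis, 1986) expresses $\mathbb E[Y_1\cdots Y_m\varphi_t]$ as a sum of products of cumulants. The sum runs over the partitions of the $X$'s and $Y$'s in which no block consists only of $X$'s. It is obtained by expanding $\mathbb E\mathrm e^{\theta\cdot X+\mu\cdot Y}/\mathbb E\mathrm e^{\theta\cdot X}$.

For $m=1$, the formula gives
$$\mathbb E[x_jZ_L]=(h_L*c_L)(j)\to0,\qquad \mathbb E[u_jZ_L]=(h_L*W_L*c_L)(j)\to\beta_j.$$

For general $m$, call a block *mixed* if it contains both kinds of variables. As a function of $t$, the cumulant of a mixed block is bounded in $\ell^2$. It is bounded in $\ell^1$ if the block contains at least two variables of each kind. For pairs, the $\ell^2$ bound follows from $\|K\|\le\Lambda$. For larger blocks, both bounds follow from (4) and Young's inequality, since a product of at least two $\ell^2$ sequences lies in $\ell^1$.

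Any term bounded in $\ell^1$ disappears in the limit when summed against $h_L$. This removes the partitions with two or more mixed blocks, by Cauchy–Schwarz. It also removes those whose only mixed block contains at least two $Y$'s, since that block contains all the $X$'s. The remaining partitions join all the $X$'s to exactly one $Y$.

Along a further subsequence, $(x,u,Z_L)$ converges in law to some $(x,\bar u,Z)$, with $Z$ centered and in $L^2$. By uniform integrability,
$$\mathbb E[Y_1\cdots Y_mZ]=\sum_a\mathbb E[Y_aZ]\;\mathbb E\prod_{b\ne a}Y_b,\qquad \mathbb E[x_jZ]=0,\qquad\mathbb E[\bar u_jZ]=\beta_j.\tag{5}$$

**Step 3: $Z$ predicts the noise.** By multilinearity and $L^p$ convergence, (5) extends to pixels of $v=\bar u-\bar W*x$, with $\mathbb E[v_jZ]=\beta_j$.

The symbol $\hat\beta=\nu\hat c$ vanishes outside $\mathcal A$, and $|\hat\beta|^2/S_v$ is bounded on $\mathcal A$. So there is a Gaussian variable $\bar Z$ in the closed linear span of $v$ with $\mathbb E[v_j\bar Z]=\beta_j$ for all $j$. By Gaussian integration by parts, $\bar Z$ also satisfies (5).

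The pixels of $(x,v)$ have sub-Gaussian tails, so their polynomials are dense among the square-integrable functions of $(x,v)$. Therefore
$$\mathbb E[Z\mid x,v]=\bar Z.$$

**Step 4: the risk decreases.** Let $\Delta=x-\mathbb E[x\mid\bar u]$. This stationary field has a spectral density $D\le S$. Revealing $s$ as well leaves a Gaussian problem, whose error spectrum is smaller. Hence
$$D\ge\frac{\gamma^2S_v}{\gamma^2\bar w^2+S_v}>0\quad\text{on }\mathcal A.$$

The field $\Delta$ is orthogonal to every function of $\bar u$. So its cross-spectrum with $x$ is $D$, and its cross-spectrum with $v$ is $-\bar wD$. It follows that the sequence $\mathbb E[\Delta_jZ]=\mathbb E[\Delta_j\bar Z]$ has Fourier transform $-\mathbf 1_{\mathcal A}\,\bar wD\hat\beta/S_v$, which is not zero.

For some pixel $j$ we conclude that
$$\limsup_L\operatorname{mmse}(x_j\mid y)\le\operatorname{mmse}(x_j\mid\bar u,Z)\le\mathcal E_\infty-\frac{\mathbb E[\Delta_jZ]^2}{\mathbb EZ^2}<\mathcal E_\infty.\qquad∎$$

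### C.4. Proof of Theorem 3.3(2)

Let $g_L$ be the symbol of $A_L^\top A_L$, so that $w_L=S_Lg_L/(S_Lg_L+\sigma^2)$. The hypotheses say that the $g_L$ are uniformly bounded and converge in $L^2$ to some $g$ that is positive almost everywhere. This condition does not involve $\sigma$.

Put $\lambda=\sigma^{-2}$. Let $G_L$ and $G$ be the kernels with symbols $\sqrt{g_L}$ and $\sqrt g$, so that $G_L\to G$ in $\ell^2$. Observing $y$ is equivalent to observing $\sqrt\lambda X+e$, with $X=G_L*x$. Likewise, $\bar u$ is equivalent to $\sqrt\lambda\,G*x+e$ on $\mathbb Z^2$.

Let $M_L(\lambda)$ and $M(\lambda)$ be the MMSE of $(G_L*x)_0$ and $(G*x)_0$ in these two models. Both functions are bounded and nonincreasing.

**Step 1: reduction to $M_L$.** Let $D_L\le S_L$ be the spectrum of the Bayes error on the finite grid, and let $D$ be as in C.3. Apply upper semicontinuity to the targets $(\pi*x)_0$, for all finitely supported filters $\pi$. This shows that every weak-$*$ limit point $D^*$ of $D_L$ satisfies $D^*\le D$.

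Since $M_L=\int g_LD_L$ and $M=\int gD$, we get $\limsup M_L\le M$. If $M_L(\lambda)\to M(\lambda)$, then positivity of $g$ forces $D^*=D$. In that case the Bayes risk $\int D_L$ tends to $\int D=\mathcal E_\infty$.

**Step 2: an integrated lower bound.** For $X\in\mathbb R^m$ with finite second moment, let $\mathcal I(X)$ be the mutual information between $X$ and $\sqrt\lambda X+e$. We use
$$\mathcal I(X)=\frac12\int_0^\lambda\sum_i\operatorname{mmse}(X_i\mid\sqrt{t}\,X+e)\,dt,\qquad |\mathcal I(X)-\mathcal I(X')|\le\big(\lambda m\,\mathbb E|X-X'|^2\big)^{1/2}.\tag{6}$$
The identity is due to Guo et al. (2005). The inequality is a form of Wasserstein continuity of entropy (cf. Polyanskiy & Wu, 2016). To prove it, interpolate linearly between $X$ and $X'$. The entropy of the output $Y$ then has derivative $\sqrt\lambda\,\mathbb E\langle X'-X,\mathbb E[e\mid Y]\rangle$, and Cauchy–Schwarz applies.

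Cover the grid, except for $O(LR)$ pixels, by disjoint squares $\square$ of side $R$. Let $\square^\circ$ be the set of pixels of $\square$ at distance at least $\sqrt R$ from its complement.

Berbee's coupling lemma (Berbee, 1979) replaces a finite sequence of random vectors by independent ones with the same marginals. Each vector is changed with probability at most the total variation distance from independence between it and all the others. We obtain independent blocks $x^*_{\square^\circ}$ with
$$\mathbb P(x^*_{\square^\circ}\ne x_{\square^\circ})\le c_0R^2\mathrm e^{-\sqrt R/\ell}.$$

Let $G^\rho$ be $G$ truncated to radius $\rho$. Set $X_i^*=(G^\rho*x^*)_i$ if $\omega_\rho(i)$ lies in some $\square^\circ$, and $X_i^*=0$ otherwise. Fourth moments are bounded by (4), so
$$\frac1N\mathbb E|X-X^*|^2=O\Big(\|G_L-G^\rho\|_{\ell^2}^2+\frac{\rho+\sqrt R}R+\frac RL+R\,\mathrm e^{-\sqrt R/(2\ell)}\Big).$$
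Given $\varepsilon>0$, choose $\rho$ and then $R$ so that the left-hand side is at most $\varepsilon$ for all large $L$.

Independence gives $\mathcal I(X^*)=\sum_\square\mathcal I(X_\square^*)$. By (6) and Cauchy–Schwarz,
$$\mathcal I(X)\ge\sum_\square\mathcal I(X_\square)-2N\sqrt{\lambda\varepsilon}.$$

The vector $X_\square$ converges in law, with its second moments, to its counterpart on $\mathbb Z^2$. By (6), $\mathcal I(X_\square)$ converges as well. The limit is at least $\frac{R^2}2\int_0^\lambda M$, because observing only one square cannot decrease the MMSE. Since $\mathcal I(X)=\frac N2\int_0^\lambda M_L$, letting $\varepsilon\to0$ gives
$$\liminf_L\int_0^\lambda M_L\ge\int_0^\lambda M.$$

**Step 3: conclusion.** Together with $\limsup M_L\le M$, this shows that $M_L\to M$ in $L^1$ on bounded intervals. The functions are monotone, so they converge at every positive continuity point of $M$. This excludes only countably many values of $\lambda$, and Step 1 completes the proof. ∎
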